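# Exact Tree Boundaries Force Exponentially Small Margins in Shallow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a shallow ReLU network can rise above its cutoff when its decision set is exactly that of an axis-aligned tree. Width is unrestricted, and complexity is measured by the Radon total variation ($\mathcal R\mathrm{TV}$) seminorm $\|\cdot\|_{\mathcal R}$. Kumar (2026) recovers a box with a calibrated score that is constant on the box and is thresholded at its maximum, $\tau=1$. We show that every exact score of subexponential norm is nearly flat in this way.

For any tree whose positive set consists of $s$ boxes inside $(0,1)^d$, an exact score $f$ has mean margin at most $6\sqrt d\,s^5\,0.9^d\|f\|_{\mathcal R}$ on that set. For a cube of side $L$, the best ratio of mean margin to norm is $\Theta(L\,d^{-3/2}(2/\pi)^d)$.

These bounds give a sharp transition in the cutoff. For a box of volume $v$ under the uniform distribution, exact thresholding with $L_1$ error $\varepsilon$ costs $d^{O(1)}$ if $\tau>1-\varepsilon/v$, and $2^{\Theta(d)}$ if $0<\tau<1-\varepsilon/v$. For a hollow box the cost is exponential at every cutoff, although exactness alone and calibration alone are both cheap.

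## 1 Introduction

A network that replaces an audited decision tree should reproduce the tree's decisions, and its output should indicate how confident it is. The tree predicts $\mathbf 1_A(x)$, where $A$ is a finite union of boxes. The network produces a score $f(x)$ and compares it with a cutoff $\tau$.

**Two requirements on one score.** Kumar (2026) distinguishes the following goals.

1. **Exact thresholding:** $\{f\ge\tau\}=A$.
2. **Calibration:** $\mathbb E|f(X)-\mathbf 1_A(X)|$ is small.

For a box, that paper meets both goals with a smooth barrier score of sharpness $\lambda$, whose $\mathcal R\mathrm{TV}$ bound has leading order $C_d\lambda^d$. It remarks that finite unions can be treated likewise. The barrier score equals $1$ throughout the box and its cutoff is also $1$, so every positive point has margin zero. It is natural to ask whether the construction can be improved to use an ordinary cutoff such as $1/2$, at a cost polynomial in $d$.

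**This paper.** The cost can be made polynomial, and the cutoff can be lowered, but not both. An exact score is constant on $\partial A$. When $\partial A$ is the boundary of a tree of moderate size, this constraint pins the average of the score over $A$ to the cutoff, up to an exponentially small multiple of the norm.

**Contributions (informal).**

1. *Every bounded tree of subexponential size has exponentially small margin* (Theorem 1). Some restriction on the size is necessary (Proposition 2).
2. *For a cube we determine the margin up to an absolute constant* (Theorem 3).
3. *The cutoff $\tau=1$ can be lowered to $1-\varepsilon/v$ at polynomial cost, and no further* (Theorem 4).
4. *For a union of $2d$ boxes, every cutoff can be expensive* (Theorem 5).

## 2 Related Work

**Function-space norms.** The $\mathcal R\mathrm{TV}$ description of shallow networks is due to Savarese et al. (2019), Ongie et al. (2020), and Parhi and Nowak (2021). Kumar (2026) is the closest work. It proves that tree indicators and certain surrogates have infinite norm, and gives upper bounds for other surrogates. It gives no quantitative lower bound valid for all calibrated scores. Our passage from Fourier integrals to ReLU networks follows Barron (1993) and Klusowski and Barron (2018).

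**Exponential lower bounds.** Eldan and Shamir (2016), Daniely (2017), and Safran and Shamir (2017) exhibit targets that need exponential shallow width. Lee et al. (2017) and Parkinson et al. (2024) prove exponential lower bounds on norms. Zhu and Ren (2027) obtain separations under product distributions, partly through product test measures with small Fourier transforms. We also use test measures of this kind.

In those works the target itself is hard to approximate or represent. Here a box of constant volume can be approximated to any fixed error at polynomial cost, so such arguments do not yield our bounds. The hardness comes from prescribing one level set.

**Polyhedral decision regions.** Lee, Mammadov and Ye (2024) bound the width needed to separate a polytope from the complement of a neighbourhood of it. Their shallow construction is also constant on the polytope. We allow infinite width and leave no gap between the classes.

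## 3 Problem Setup

**Data and trees.** Let $d\ge2$, $\Omega=[0,1]^d$ and $Q=[-1,1]^d$, and let $X$ be uniform on $\Omega$. Boxes are closed, bounded and axis-aligned, with nonempty interior.

A *tree region with $s$ leaves* is a union $A\subset(0,1)^d$ of $s$ boxes with disjoint interiors. After rescaling and taking the closure, the positive set of any tree has this form if it is bounded. Write $|A|$ for volume and $\langle f\rangle_A$ for the mean of $f$ on $A$. The letters $c,C$ denote positive absolute constants.

**The seminorm.** We take $\|f\|_{\mathcal R}$ to be the infimum of the total variation $\|\mu\|$ over representations
$$f(x)=a+p\cdot x+\int_{\mathbb S^{d-1}\times\mathbb R}\big([u\cdot x-b]_+-[-b]_+\big)\,d\mu(u,b).\tag{1}$$
Ongie et al. (2020) show that this equals the Radon-domain seminorm, and that it is finite for smooth compactly supported functions. By (1), precomposition with an $L$-Lipschitz affine map multiplies it by at most $L$.

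**Margin and cost.** A score $f$ of finite norm is *exact at $\tau$* if $\{x\in\Omega:f(x)\ge\tau\}=A$. Define
$$\Gamma(A)=\sup_{\tau,\ f\text{ exact at }\tau}\frac{\langle f\rangle_A-\tau}{\|f\|_{\mathcal R}},$$
$$\mathcal C_A(\tau,\varepsilon)=\inf\big\{\|f\|_{\mathcal R}: f\text{ exact at }\tau,\ \mathbb E|f(X)-\mathbf 1_A(X)|\le\varepsilon\big\}.$$

Our impossibility results use only that $f\ge\tau$ on $A$ and $f=\tau$ on $\partial A$. By continuity, they therefore cover every score with zero misclassification probability, whether it is thresholded by $\ge$ or by $>$. They apply in particular to $[0,1]$-valued scores.

Exactness alone costs arbitrarily little. Let $\psi_A\ge0$ be smooth and compactly supported, with zero set in $\Omega$ equal to $A$. Then $\tau-t\psi_A$ is exact for every $t>0$.

### 3.1 A family of test measures

For a complex measure $\Psi$, let $\widehat\Psi(\xi)=\int e^{i\xi\cdot x}d\Psi(x)$. For $\alpha\in\mathbb C$, set
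$$\nu_\alpha=\tfrac12\mathbf 1_{[-1,1]}\,dt-\tfrac\alpha2(\delta_{-1}+\delta_1),\qquad h_\alpha(t):=\widehat{\nu_\alpha}(t)=\frac{\sin t}{t}-\alpha\cos t.$$
The case $\alpha=1$ is the error functional of the trapezoid rule.

If $f$ vanishes on $\partial Q$, then $\int f\,d\nu_\alpha^{\otimes d}=\langle f\rangle_Q$ for every $\alpha$. We may therefore choose $\alpha$ to make the Fourier transform small. The choice
$$\alpha_0=4/\pi^2$$
gives $\sup|h_{\alpha_0}|=2/\pi$ (Lemma 7), and this gain multiplies across coordinates.

## 4 Margins of General Trees

**Theorem 1.** *Every tree region $A$ with $s$ leaves satisfies*
$$C^{-d}\,|A|^2s^{-3}\ \le\ \Gamma(A)\ \le\ 6\sqrt d\;s^5\,(0.9)^d .$$

*Proof outline.* Take $\tau=0$. The argument of Section 3.1 cannot be applied leaf by leaf, because $f$ need not vanish where two positive leaves meet. Instead we test the truncated score $f\mathbf 1_A$ on an arbitrary box. We split the test measure additively among the leaves, and every piece keeps the Fourier bound $(2/\pi)^d$.

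Averaging over dilations of the heaviest leaf then gives a polynomial that is exponentially small on a small disc. Its value at the origin is the mean of $f$ on that leaf, and Hadamard's three-circles theorem transfers the bound to the origin. See Appendix B. ∎

**Remark (thresholds and probabilities).** By Markov's inequality, raising the cutoff by $t$ retains at most a fraction $\Gamma(A)\|f\|_{\mathcal R}/t$ of $A$. Similarly, if $f$ is a logit that is exact at $0$, its mean predicted probability on $A$ is at most $\frac12+\frac14\Gamma(A)\|f\|_{\mathcal R}$. So when $s$ and $\|f\|_{\mathcal R}$ are $2^{o(d)}$, an error-free classifier reports a probability close to $1/2$ on almost all positives.

The theorem depends on the geometry of trees. A Euclidean ball of radius $R$ has $\Gamma\ge R^2/(d(d+2))$, as the score $1-|x-x_0|^2/R^2$ shows. Very large trees can also escape the bound.

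**Proposition 2.** *For every $d$ there is a tree region $A$ with $2^{O(d^3)}$ leaves and $\Gamma(A)\ge d^{-C}$.*

## 5 The Sharp Margin of a Cube

**Theorem 3.** *Let $B$ be a box with longest side $L$. For every $f$ of finite norm and every $\tau$,*
$$|\langle f\rangle_B-\tau|\ \le\ C L\,d^{-3/2}\Big(\frac2\pi\Big)^d\|f\|_{\mathcal R}+2^d\max_{\partial B}|f-\tau|.\tag{2}$$
*If $B\subset(0,1)^d$ is a cube of side $L$, then*
$$cL\,d^{-3/2}(2/\pi)^d\le\Gamma(B)\le CL\,d^{-3/2}(2/\pi)^d .$$

*Proof outline.* On $Q$, the function $\prod_i\cos(\pi x_i/2)$ attains the stated order. For the converse, we average the test measures over complex parameters $\alpha_0+iy$. Along every ray in frequency space, this concentrates the Fourier transform in a short interval, which gives the factor $d^{-3/2}$. See Appendix C. ∎

The last term of (2) shows that the conclusion survives an exponentially small violation of the boundary condition.

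## 6 Classification with Calibration Is Hard

An $L_1$ error of at most $\varepsilon$ forces $\langle f\rangle_A\ge1-\varepsilon/|A|$. Hence
$$\mathcal C_A(\tau,\varepsilon)\ge\frac{1-\varepsilon/|A|-\tau}{\Gamma(A)}.\tag{3}$$
By Theorem 1, this is exponential for every tree region with $2^{o(d)}$ leaves, once $\tau$ lies a constant below $1-\varepsilon/|A|$. For boxes, that is the exact location of the transition.

**Theorem 4 (Transition in the cutoff).** *Fix $v,\varepsilon\in(0,1)$ and $\tau\in(0,1]$, and put $\tau_*=1-\varepsilon/v$. There is $K=K(v,\varepsilon,\tau)$ such that the following hold for every $d$ and every box $B\subset(0,1)^d$ of volume $v$.*

1. *If $\tau>\tau_*$, then $\mathcal C_B(\tau,\varepsilon)\le d^K$.*
2. *If $\tau<\tau_*$, then $c(\tau_*-\tau)\,d^{3/2}(\pi/2)^d\le\mathcal C_B(\tau,\varepsilon)\le d^K2^d$.*

The experiments of Kumar (2026) use this setting: uniform inputs, a box of volume about $1/2$, and real-valued network outputs. The scores constructed for Theorem 4 can be negative. If values in $[0,1]$ are required on $\Omega$, part 1 holds with the subexponential bound $d^{K\sqrt d}$, so the transition to exponential cost occurs at the same cutoff.

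For unions of boxes, there may be no inexpensive cutoff at all.

**Theorem 5 (Hollow box).** *Let $B\subset\operatorname{int}B'$ be boxes in $(0,1)^d$ of volumes $1/4$ and $3/4$. Let $A=B'\setminus\operatorname{int}B$, a tree region with $2d$ leaves and volume $1/2$. For every $\tau\in\mathbb R$ and $0<\varepsilon<1/4$,*
$$\mathcal C_A(\tau,\varepsilon)\ge c(1-4\varepsilon)\,d^{3/2}(\pi/2)^d.$$
*Without exactness, error $\varepsilon$ is attainable with norm $d^{K(\varepsilon)}$.*

Both theorems and the $[0,1]$-valued variant are proved in Appendix D.

## 7 Conclusion and Future Work

For bounded trees of moderate size, a shallow network can recover the decision set exactly at subexponential cost only by staying almost at its cutoff on most of the positive class. The plateau of the barrier score is therefore essential. These bounds concern exact or nearly exact boundaries. As Theorem 5 shows, they can disappear when a fixed fraction of errors is allowed.

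**Future directions.** Three questions remain open. The best base in Theorem 1 for trees with $2^{o(d)}$ leaves lies between $2/\pi$ and $0.9$, and we do not know whether the cube is extremal. The base in Theorem 4(2) lies between $\pi/2$ and $2$. The number of leaves needed for an inverse-polynomial margin lies between $2^{\Omega(d)}$ and $2^{O(d^3)}$.

## Appendix A. Fourier Estimates

For $g(x)=\int e^{i\xi\cdot x}d\sigma(\xi)$, put $\|g\|_*=\int(1+|\xi|)^2d|\sigma|$. This norm is submultiplicative, because $1+|\xi+\xi'|\le(1+|\xi|)(1+|\xi'|)$.

**Lemma 6.**

*(a) A real $g$ agrees on $\Omega$ with some $f$ satisfying $\|f\|_{\mathcal R}\le\sqrt d\,\|g\|_*$.*

*(b) If $f$ has finite norm and vanishes on the boundary of a tree region $A$, then every complex measure $\Psi$ supported in $A$ satisfies*
$$\Big|\int f\,d\Psi\Big|\le6\sqrt d\,\|f\|_{\mathcal R}\,\|\widehat\Psi\|_\infty.$$

*Proof.* (a) Write $g=\int\cos(\xi\cdot x+\theta(\xi))\,d|\sigma|$. On $\Omega$, the variable $\xi\cdot x/|\xi|$ ranges over an interval of length at most $\sqrt d$. Taylor's formula with integral remainder writes each cosine there as an affine function plus ReLUs of total mass at most $\sqrt d\,|\xi|^2$. Now integrate in $\xi$.

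(b) Take a representation (1). Its integral term is $\|\mu\|$-Lipschitz. If $p\neq0$, a line in direction $p$ through an interior point of $A$ meets $\partial A$ in two distinct points. Since $f$ vanishes at both, $|p|\le\|\mu\|$.

Fix $x_0\in\partial A$. Then $f=f-f(x_0)$ is a mixture, of total mass at most $2\|\mu\|$, of functions $g(u\cdot(x-x_0))$ with $|u|=1$, $g(0)=0$ and $g$ 1-Lipschitz.

On $A$ the argument of $g$ lies in $[-D,D]$, where $D=\sqrt d$. Extend $g$ from this interval by reflection to a $4D$-periodic 1-Lipschitz function, with Fourier coefficients $\gamma_k$. Then $|\gamma_0|\le D$, and Parseval's identity gives $\sum_k(\pi k/2D)^2|\gamma_k|^2\le1$. By Cauchy–Schwarz,
$$\sum_k|\gamma_k|\le D+2D/\sqrt3\le3D.$$
Integrate each exponential against $\Psi$, and take the infimum over $\mu$. ∎

Let $\lambda(t)$ be $\pi/2-|t|$ clipped to $[-1,1]$, and write $h=h_{\alpha_0}$.

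**Lemma 7.** *There is $\kappa>0$ such that $|h(t)|\le\frac2\pi\big(1-2\kappa\lambda(t)^2\big)$ for all real $t$.*

*Proof.* The function $h$ is even. On $(0,\pi)$,
$$h'(t)=\sin t\,\big(\alpha_0-q(t)\big),\qquad q(t)=\frac{1-t\cot t}{t^2}=\sum_{n\ge1}\frac2{n^2\pi^2-t^2}.$$
Here $q'>0$ and $q(\pi/2)=\alpha_0$. Also $h(0)=1-\alpha_0>0$ and $h(\pi)=\alpha_0>0$. So $h$ is positive on $[0,\pi]$ and has a unique maximum there, namely $h(\pi/2)=2/\pi$, with $h''(\pi/2)<0$.

For $t\ge\pi$, we have $|h(t)|\le(\pi^{-2}+\alpha_0^2)^{1/2}<0.52<2/\pi$. These facts give the claim for small enough $\kappa$. ∎

## Appendix B. General Trees

### B.1 Testing the truncated score

Let $A=\bigcup_{j\le s}B_j$. Subtracting $\tau$, assume that $f\ge0$ on $A$ and $f=0$ on $\partial A$. Then $F=f\mathbf 1_A$ is continuous and nonnegative on $\mathbb R^d$. With $M=6\sqrt d\,\|f\|_{\mathcal R}$, Lemma 6(b) gives
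$$\Big|\int f\,d\Psi\Big|\le M\|\widehat\Psi\|_\infty\quad\text{for all $\Psi$ supported in $A$.}\tag{4}$$

Invertible affine maps preserve $\|\widehat\Psi\|_\infty$. We may therefore translate and rescale coordinates while keeping (4) with the same $M$.

For a box $R$, let $\nu_{R,\alpha}$ be the image of $\nu_\alpha^{\otimes d}$ under the coordinatewise affine map from $Q$ onto $R$.

**Lemma 8.** *For every box $R\subset\mathbb R^d$ and every $\alpha\in\mathbb C$,*
$$\Big|\int F\,d\nu_{R,\alpha}\Big|\le sM\Big(\frac2\pi+|\alpha-\alpha_0|\Big)^d.$$

*Proof.* We may assume $R=Q$. For $[a,b]\subset[-1,1]$, define
$$T[a,b]=\tfrac12\mathbf 1_{[a,b]}\,dt-\tfrac\alpha2\,(b\,\delta_b-a\,\delta_a).$$
Then $T[-1,1]=\nu_\alpha$, and $T[a,b]+T[b,b']=T[a,b']$. For a box $E=\prod_iI_i\subset Q$, put $T(E)=\bigotimes_iT(I_i)$. This measure is supported in $E$ and is additive under grid subdivisions of $E$.

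Cut $Q$ along all facet hyperplanes of the leaves. Each resulting cell either lies in exactly one leaf, or has interior disjoint from $A$. In the first case $F=f$ on the closed cell. In the second case $F=0$ on the closed cell, by continuity. Summing over cells and regrouping by leaves gives
$$\int F\,d\nu_\alpha^{\otimes d}=\sum_j\int f\,dT(B_j\cap Q),\tag{5}$$
where intersections with empty interior are omitted.

If $I=[m-r,m+r]\subset[-1,1]$, direct calculation gives
$$\widehat{T(I)}(\xi)=e^{im\xi}\big(r\,h_\alpha(r\xi)-i\alpha m\sin(r\xi)\big).$$
Both $|h_\alpha|$ and $|\alpha|$ are at most $2/\pi+|\alpha-\alpha_0|$, by Lemma 7 and $\alpha_0<2/\pi$. Since $r+|m|\le1$, the same bound holds for $|\widehat{T(I)}|$. Multiply over coordinates and apply (4) to each term of (5). ∎

### B.2 Proof of Theorem 1

*Upper bound.* Choose a leaf on which $\int f$ is largest, and change coordinates so that this leaf is $Q$. Put $m=\langle f\rangle_Q$. Then
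$$2^{-d}\int F\le sm,\qquad\text{and hence}\qquad\langle f\rangle_A\le sm.\tag{6}$$
For $z\in\mathbb C$, define
$$w_z(t)=\begin{cases}1,&|t|\le1,\\-z\,t^{-4},&|t|>1,\end{cases}\qquad G(z)=2^{-d}\int F(x)\prod_iw_z(x_i)\,dx.$$
Then $G$ is a polynomial with $G(0)=m$. Since $F\ge0$, (6) gives
$$|G(z)|\le sm\qquad(|z|\le1).\tag{7}$$

Set $\alpha=(1+z)/4$. Comparing densities on $|t|<1$ and on $|t|>1$ shows that
$$\tfrac12w_z(t)\,dt=\int_1^\infty4r^{-4}\Big(\tfrac1{2r}\mathbf 1_{[-r,r]}\,dt-\tfrac\alpha2(\delta_{-r}+\delta_r)\Big)dr.$$
Thus $G(z)$ is a mixture of the integrals $\int F\,d\nu_{R,\alpha}$ over the boxes $R=\prod_i[-r_i,r_i]$, with total weight $(4/3)^d$.

Let $z_0=4\alpha_0-1=0.6211\ldots$, and note that $z_0^4<0.15$. Since $\frac43\big(\frac2\pi+\frac{0.15}4\big)<0.9$, Lemma 8 gives
$$|G(z)|\le sM(0.9)^d\qquad(|z-z_0|\le z_0^4).\tag{8}$$

The map $\phi(\zeta)=(z_0-\zeta)/(1-z_0\zeta)$ preserves the closed unit disc and sends $z_0$ to $0$. For $|\zeta|\le z_0^4$,
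$$|\phi(\zeta)-z_0|=\frac{|\zeta|(1-z_0^2)}{|1-z_0\zeta|}\le z_0^4.$$
Apply the three-circles theorem to $G\circ\phi$ with radii $z_0^4<z_0<1$. By (7) and (8),
$$m\le\big(sM(0.9)^d\big)^{1/4}(sm)^{3/4}.$$
Hence $m\le s^4M(0.9)^d$, and (6) completes the upper bound.

*Lower bound.* Return to the original coordinates. A leaf $\prod_i[a_i,a_i+L_i]$ of largest volume has volume at least $|A|/s$. As all sides are at most $1$, every $L_i\ge|A|/s$.

Fix a smooth $\varphi\ge0$ supported in $[0,1]$ with integral $1$, and put $g(x)=\prod_i\varphi((x_i-a_i)/L_i)$. Then
$$\langle g\rangle_A\ge1/s,\qquad\|g\|_*\le(s/|A|)^2\|\varphi\|_*^d.$$
The function $g-t\psi_A$ is exact at $0$ for every $t>0$. Apply Lemma 6(a) and let $t\to0$. ∎

### B.3 Proof of Proposition 2

We use $Q$ as the domain, which changes norms only by a constant factor. The region will be a fine grid approximation of an $\ell_1$ ball.

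Fix an even smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. The usual construction from $e^{-1/t}$ gives $\|\chi^{(k)}\|_\infty\le(Ck)^{2k}$ for $k\ge1$. Put $J=d^2$, $\eta=2^{-J}$, and
$$a(t)=|t|\big(1-\chi(t/\eta)\big),\qquad Y=\tfrac12-\sum_ia(x_i),\qquad f=Y^3\big(1-\chi(Y/\eta)\big).$$

*The region and its margin.* The function $a$ is $C$-Lipschitz. Let $A$ be the union of the cubes that meet $\{Y\ge0\}$ in a grid of side $c\eta/d$. For small $c$,
$$\{Y\ge0\}\subset A\subset\{Y\ge-\eta/2\}\subset\{\|x\|_1\le\tfrac12+(d+1)\eta\}.$$
There are $2^{O(d^3)}$ such cubes. We have $f\ge0$ on $A$ and $f\le0$ elsewhere, so $f-t\psi_A$ is exact at $0$ for every $t>0$.

The set $\{\|x\|_1\le\frac12(1-\frac1d)\}$ occupies a constant fraction of $A$, and $f\ge(2d)^{-3}$ on it. So $\langle f\rangle_A\ge cd^{-3}$.

It remains to represent $f$ on $Q$ with polynomial norm. Write $f=Y^3-\eta^3\theta(Y/\eta)$, where $\theta(t)=t^3\chi(t)$.

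*The cubic term.* On $[-1,1]$, telescoping gives $a(t)=\sum_{j=0}^J2^{-j}\varphi(2^jt)$, where $\varphi(t)=|t|(\chi(t/2)-\chi(t))$ is smooth and compactly supported. Thus $Y^3$ expands into $O(d^3J^3)$ products, each with at most three nonconstant factors.

A product with indices $j_l$ is $2^{-\sum j_l}$ times a fixed smooth compactly supported function, composed with a linear map of norm at most $\sqrt3\,2^{\max j_l}$. Its seminorm is therefore $O(1)$. The cubic term costs $O(d^3J^3)$.

*The remainder.* Define $\|\cdot\|_\eta$ like $\|\cdot\|_*$, with weight $(1+\eta|\xi|)^2$. It is submultiplicative, and $\|\cdot\|_*\le\eta^{-2}\|\cdot\|_\eta$.

Let $b_\pm(t)=\mathbf 1_{\{\pm t>0\}}\big(\chi(t/2)-\chi(t/2\eta)\big)$. Each is a sum of $J$ dilates of a fixed bump at scales at least $\eta$, so $\|b_\pm\|_\eta\le CJ$. On $[-1,1]$,
$$e^{i\omega a(t)/\eta}=b_+(t)e^{i\omega t/\eta}+b_-(t)e^{-i\omega t/\eta}+\chi(t/2\eta)\,e^{i\omega a(t)/\eta}.$$
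As a function of $t/\eta$, the last term is supported in $[-2,2]$ and has $C^4$ norm at most $C(1+|\omega|)^4$. So the right side has $\|\cdot\|_\eta$ at most $CJ(1+|\omega|)^4$.

By Fourier inversion of $\theta$, the function $\eta^3\theta(Y/\eta)$ agrees on $Q$ with a function whose $\|\cdot\|_*$ norm is at most
$$\eta\,(CJ)^d\int|\widehat\theta(\omega)|(1+|\omega|)^{4d}d\omega\le2^{-d^2}d^{O(d)}=O(1).$$
The inequality uses the derivative bounds on $\chi$ up to order $4d+2$. Take real parts and apply Lemma 6(a). ∎

## Appendix C. Proof of Theorem 3

The coordinatewise affine map from $Q$ onto $B$ is $(L/2)$-Lipschitz, and it is a similarity when $B$ is a cube. It suffices to treat $B=Q$ and $\tau=0$. Put $n=d-1$.

**Step 1: the test measure.** Uniformly in $t$, we have $h(t)=2/\pi+O(\lambda(t)^2)$ and $\cos t=\lambda(t)+O(\lambda(t)^2)$. Hence, for complex $|y|\le1$,
$$h_{\alpha_0+iy}(t)\,e^{i\pi y\lambda(t)/2}=\big(h(t)-iy\cos t\big)e^{i\pi y\lambda(t)/2}=h(t)+O\big(|y|\lambda(t)^2\big).$$
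By Lemma 7, there is an absolute $y_0\in(0,\frac12]$ such that
$$\big|h_{\alpha_0+iy}(t)\,e^{i\pi y\lambda(t)/2}\big|\le\tfrac2\pi e^{-\kappa\lambda(t)^2}\qquad(y\in\mathbb C,\ |y|\le2y_0).\tag{9}$$
Fix a smooth probability density $\chi$ supported in $[-y_0,y_0]$, and define
$$\Psi=\nu_1\otimes\int\chi(y)\,\nu_{\alpha_0+iy}^{\otimes n}\,dy.$$

This is the uniform probability measure on $Q$ plus a measure on $\partial Q$ of total variation at most $2^d$. It is even and has total mass zero, so it annihilates affine functions. By (1), inequality (2) will follow once we show
$$\Big|\int[u\cdot x-b]_+\,d\Psi\Big|\le Cn^{-3/2}(2/\pi)^n\qquad(|u|=1,\ b\in\mathbb R).\tag{10}$$

**Step 2: its Fourier transform.** For $\xi\in\mathbb R^d$, put
$$\Lambda=\sum_{i\ge2}\lambda(\xi_i),\qquad D=\sum_{i\ge2}\lambda(\xi_i)^2.$$
Then $\widehat\Psi(\xi)=h_1(\xi_1)\int\chi(y)H(y)e^{-i\pi y\Lambda/2}dy$, where
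$$H(y)=\prod_{i\ge2}h_{\alpha_0+iy}(\xi_i)\,e^{i\pi y\lambda(\xi_i)/2}.$$
By (9) and Cauchy's estimates, $H$, $H'$ and $H''$ are bounded by $C(2/\pi)^ne^{-\kappa D}$ on $[-y_0,y_0]$. Also $|h_1(t)|\le2\min(1,t^2)$. Integrating by parts twice when $|\Lambda|>1$, we obtain
$$|\widehat\Psi(\xi)|\le C\Big(\frac2\pi\Big)^n\min(1,\xi_1^2)\,\frac{e^{-\kappa D}}{1+\Lambda^2}.\tag{11}$$

**Step 3: integration along a ray.** We use
$$[t]_+=\tfrac12(t+|t|),\qquad|t|=\frac2\pi\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,d\omega.$$
These show that the left side of (10) is at most $\frac1\pi\int_0^\infty|\widehat\Psi(\omega u)|\,\omega^{-2}d\omega$. Evaluate $\Lambda$ and $D$ at $\xi=\omega u$. By (11), it suffices to prove
$$\int_0^\infty\min(1,\omega^{-2})\frac{e^{-\kappa D(\omega)}}{1+\Lambda(\omega)^2}\,d\omega\le Cn^{-3/2}.$$

Let $E$ be the set of $\omega$ for which at least $n/2$ indices $i\ge2$ satisfy $|\lambda(\omega u_i)|<1$. Outside $E$ we have $D\ge n/2$, so that part of the integral is at most $2e^{-\kappa n/2}$.

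On $E$, each such index has $\omega|u_i|>\pi/2-1>1/2$. Hence $\omega^2\ge n/8$. The function $\Lambda$ is Lipschitz and nonincreasing on $[0,\infty)$, and each such index contributes $|u_i|$ to $-\Lambda'$. So $-\Lambda'(\omega)\ge n/(4\omega)$ almost everywhere on $E$, and there
$$\omega^{-2}\le4\sqrt8\,n^{-3/2}\big(-\Lambda'(\omega)\big).$$
Finally, $\int_0^\infty-\Lambda'/(1+\Lambda^2)\,d\omega\le\pi$. This proves (10), and hence (2) and the upper bound on $\Gamma$.

**Step 4: a matching score.** Let $g(t)=\cos(\pi t/2)$ on $[-d,d]$, continued affinely to a $C^1$ function on $\mathbb R$. Put
$$f_0(x)=2^{-d}\sum_{\sigma\in\{\pm1\}^d}g(\sigma\cdot x),\qquad f=f_0-2\sum_i\big[|x_i|-1\big]_+.$$
On $Q$ we have $f=\prod_i\cos(\pi x_i/2)\ge0$, with mean $(2/\pi)^d$. Outside $Q$ we have $f<0$, because $f_0$ vanishes on $\partial Q$ and $|\partial_if_0|\le\pi/2<2$. Moreover,
$$\|f\|_{\mathcal R}\le\sqrt d\int|g''|+4d=\pi d^{3/2}+4d.$$
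This gives the lower bound on $\Gamma$. ∎

## Appendix D. Calibration

**Lemma 9.** *For $v,\varepsilon\in(0,1)$ there is $K=K(v,\varepsilon)$ such that every box $B\subset(0,1)^d$ of volume $v$ and every $\tau\in(0,1]$ satisfy*
$$\mathcal C_B(\tau,\varepsilon)\le d^K\big(1+(1-\tau)2^d\big).$$

*Proof.* Write $B=\prod_i[a_i,a_i+L_i]$, so that $L_i\ge v$. Let $t_i$ be the distance from $x_i$ to the $i$th interval. Choose
$$r=\lceil(3d/\varepsilon)^2\rceil,\qquad\delta=\frac v{7r},\qquad k\text{ odd with }\frac{\log^k(1/v)}{k!}\le\frac\varepsilon3,$$
where $k$ depends only on $v$ and $\varepsilon$. Fix a smooth $\rho:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Define
$$N=\sum_i\rho(t_i/\delta),\qquad\Delta_i=\big[1-|t_i/\delta-1|\big]_+,\qquad g=\prod_i\Big(1-\cos^{2r}\frac{\pi(x_i-a_i)}{L_i}\Big).$$
With the truncated inclusion–exclusion polynomial $p(N)=\prod_{j=1}^k(1-N/j)$, set
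$$S=p(N)\big(\tau+(1-\tau)g\big)-\sum_i\Delta_i.$$
For $N\in[j,j+1]\subset[0,k]$ with $j$ an integer, $|p(N)|\le j!(k-j)!/k!\le1$. For $N>k$, $p(N)<0$.

*Exactness.* On $B$ we have $S=\tau+(1-\tau)g\ge\tau$. Outside $B$ there are two cases.

- If some $t_i\in(0,\delta]$, then $g\le2\pi rt_i/v<t_i/\delta=\Delta_i$. Hence $S\le\tau+g-\Delta_i<\tau$.
- Otherwise $N$ is a positive integer, so $p(N)\le0$ and $S\le0<\tau$.

*Error.* The mean of $\cos^{2r}$ over a period is $\binom{2r}r4^{-r}\le r^{-1/2}$. So the error on $B$ is at most $d/\sqrt r\le\varepsilon/3$.

Let $Z$ count the indices with $t_i>0$, and let $U$ count those with $0<t_i<2\delta$. Consider a point outside $B$. If $N\le k$, then $|p(N)|\le U$, because $p(N)=0$ when $U=0$. If $N>k$, then $|p(N)|\le\binom Zk$, because $N\le Z$. In both cases $|S|\le2U+\binom Zk$. Now
$$2\,\mathbb EU\le8d\delta\le\frac\varepsilon3,\qquad\mathbb E\binom Zk\le\frac{\big(\sum_i(1-L_i)\big)^k}{k!}\le\frac{\log^k(1/v)}{k!}\le\frac\varepsilon3.$$
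The total error is at most $\varepsilon$.

*Norm.* As a function of $x_i$, $1-\rho(t_i/\delta)$ has $L^1$ norm at most $3$, and its fourth derivative has $L^1$ norm $O(\delta^{-3})$. Hence $\|N\|_*\le Cd\delta^{-3}$ and $\|p(N)\|_*\le(1+Cd\delta^{-3})^k$.

The trigonometric polynomial $g$ has absolute coefficient sum at most $2^d$, and its frequencies have length at most $2\pi r\sqrt d/v$. So $\|g\|_*\le2^d(1+2\pi r\sqrt d/v)^2$. Finally, $\|\Delta_i\|_{\mathcal R}\le8/\delta$. Submultiplicativity and Lemma 6(a) give the claim. ∎

**Proof of Theorem 4.** Part 2 follows from (3), Theorem 3 and Lemma 9.

For part 1, put $\varepsilon'=\varepsilon-v(1-\tau)>0$. Lemma 9 gives a score $S_1$ of polynomial norm that is exact at $1$ and has error at most $\varepsilon'$. Then $\tau S_1$ is exact at $\tau$, with error at most $\varepsilon'+v(1-\tau)=\varepsilon$. ∎

**The $[0,1]$-valued variant.** Following Nisan and Szegedy (1994), use the Chebyshev polynomial $T_k$. With $N$ as in Lemma 9 for the error $\varepsilon'$, replace $S_1$ by
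$$\Big(\frac{T_k(1+(1-N)/d)}{T_k(1+1/d)}\Big)^2.$$
This function equals $1$ on $B$ and lies in $[0,1)$ elsewhere. Since $T_k(1+1/d)\ge1+k^2/d$, its error is at most $\mathbb EU+(1+k^2/d)^{-2}$. So $k=O_{\varepsilon'}(\sqrt d)$ suffices. The absolute coefficient sum of $T_k$ is at most $3^k$, so Lemma 6(a) gives norm $d^{O(\sqrt d)}$. ∎

**Proof of Theorem 5.** An exact score equals $\tau$ on both $\partial B$ and $\partial B'$. Applying (2) to each box gives
$$|\langle f\rangle_{B'}-\langle f\rangle_B|\le Cd^{-3/2}(2/\pi)^d\|f\|_{\mathcal R}.$$
The difference of means equals $\int f\,w$, where $w=\frac43\mathbf 1_{B'}-4\cdot\mathbf 1_B$. We have $\|w\|_\infty=\frac83$ and $\int\mathbf 1_Aw=\frac23$. An $L_1$ error of at most $\varepsilon$ therefore forces $\int fw\ge\frac23(1-4\varepsilon)$, which proves the lower bound.

For the last assertion, apply Lemma 9 to $B'$ and to $B$, with cutoff $1$ and error $\varepsilon/2$, and subtract the two scores. ∎
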